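# Double-Weighting without Negative Transfer: Monotone Learning under Marginal Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Training samples from shifted sources are collected in order to reduce the risk at testing. However, additional samples or sources can increase that risk, an effect known as negative transfer. Existing guarantees for weighting methods do not exclude this effect, since they only concern upper bounds on the risk. In this paper, we show that double-weighting can remove negative transfer exactly. For arbitrary covariate-shifted sources with known marginals, we construct a learner whose expected risk never increases when any source provides more samples. This holds at all sample sizes and for all label conditionals, without bounded density ratios. The learner attains the minimax rate for VC classes, up to an additive term in the dimension that is logarithmic in the sample size and nearly linear in the number of sources. For label shift, we obtain the same monotonicity without knowing any distribution. We also prove that weights at testing are necessary: every learner free of negative transfer must damp its leading-order response where the sources are scarce. In particular, under a Gaussian shift in variance, no such learner can improve with data if it outputs linear classifiers through the origin.

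## 1 Introduction

Classifiers are often trained with samples from several sources, none of which follows the distribution found at testing. Under covariate shift, the sources differ from the testing distribution in the marginal of the instances. Under label shift, they differ in the marginal of the labels. In both cases every source carries valid information, so one would expect that using more of it cannot hurt.

This expectation guides practical decisions. An agency that pools surveys with different sampling designs would like to know that adding a survey will not degrade its classifier. No such guarantee is available for importance weighting, where a new source may bring a few samples with very large weights. Clipping the weights replaces this variance with a bias of unknown sign. Even without any shift, empirical risk minimization can get worse with more data (Loog et al., 2019). Appendix A discusses earlier work in more detail.

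Segovia-Martín et al. (2023; 2025) proposed weighting the testing instances as well as the training samples. Their classifiers approach a random guess where training data are scarce. They show that the worst-case risk over their uncertainty set decreases when constraints from further sources are added, and their experiments show less negative transfer than for reweighted methods. These results suggest two questions. Can the *true* risk be made to decrease with every sample from every source? Do weights at testing achieve something that training weights alone cannot?

This paper answers both questions affirmatively. Its contributions are the following.

1. We give a framework that turns double-weighted validation statistics into a learner whose expected risk is non-increasing in each sample size (Theorem 3.2).
2. For multi-source covariate shift with known marginals, we obtain such a learner with nearly minimax excess risk, for any bounded loss and without assumptions on the supports (Theorem 4.1 and Proposition 4.2).
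3. For multi-source label shift, we obtain such a learner from samples alone. Its risk is also non-increasing in the number of unlabeled testing instances (Theorem 4.3).
4. We show that weights at testing are necessary, and that the largest density ratio limits the effective sample size of monotone reweighted learners (Theorems 5.1 and 5.3). We also show that the covariate shift result fails for unknown marginals (Theorem 5.4).

**Notation.** Bold letters denote vectors of sample sizes, $\preceq$ is the componentwise order, and $|\mathbf n|=\sum_s n_s$. We write $[K]=\{1,\dots,K\}$, $\mathbb E_{\rm te}$ for expectation under the testing distribution, and $\mathrm{TV}$ for total variation distance. The letter $C$ denotes universal constants.

## 2 Preliminaries

This section introduces the learning problems and the guarantee that we seek.

### 2.1 Problem setup

Instances lie in a standard Borel space $\mathcal X$ and labels in $[K]$, with $K\ge2$. A possibly randomized prediction is identified with its vector of expected losses, one for each label. These vectors form a compact convex set $\mathcal L\subset[0,1]^K$. We call the centroid $\bar\ell$ of $\mathcal L$ the *default prediction*. For 0-1-loss, it is the uniform random guess.

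It is convenient to measure losses from the default. Let $\mathcal G=\bar\ell-\mathcal L\subset[-1,1]^K$. A *rule* is a measurable map $g:\mathcal X\to\mathcal G$, and its loss at $(x,y)$ is $\bar\ell_y-g(x,y)$. Its gain and its risk are
$$\theta(g)=\mathbb E_{\rm te}\,g(x,y),\qquad R(g)=\mathbb E_{\rm te}\,\bar\ell_y-\theta(g).$$

For $\alpha:\mathcal X\to[0,1]$, the rule $\alpha g$ follows $g$ with probability $\alpha(x)$ and otherwise uses the default. Thus $\alpha$ is a weight at testing. A convex body of dimension at most $K$ with centroid at the origin satisfies $-\mathcal G\subset K\mathcal G$ (Schneider, 2014, Section 2.3). Hence rules can also be multiplied by any number in $[-1/K,1]$.

A class $\mathcal H$ of rules has *dimension* $d\ge1$ if its loss functions have pseudo-dimension at most $d$. For binary classifiers, $d$ can be taken as the VC dimension. To avoid measurability questions, $\mathcal H$ is assumed countable or pointwise separable.

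A sample of size $\mathbf n=(n_1,\dots,n_S)$ consists of $n_s\ge0$ independent draws from each source $\mathrm p_s$.

**Multi-source covariate shift.** The sources and the testing distribution $\mathrm p_{\rm te}$ share an arbitrary unknown label conditional. The instance marginals are known, as they are in the generalization bounds of Segovia-Martín et al. (2025). Let $\rho_s$ be the density of the absolutely continuous part of $\mathrm p_s(x)$ with respect to $\mathrm p_{\rm te}(x)$. Let $\mathcal X_0$ be a $\mathrm p_{\rm te}$-null set that carries the singular parts. The *local sample size* is
$$\nu_{\mathbf n}(x)=\sum_{s=1}^S n_s\rho_s(x).$$

**Multi-source label shift.** The sources and $\mathrm p_{\rm te}$ share the conditionals $\mathrm p(x|y)$. No distribution is known, and $t$ unlabeled testing instances are available.

### 2.2 Monotone learners

A learner maps samples to rules, possibly at random. We denote by $R(\mathbf n)$ the expected risk of its output on a sample of size $\mathbf n$. The learner is *monotone* if, for all distributions allowed by the setting,
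$$\mathbf n\preceq\mathbf n'\quad\Longrightarrow\quad R(\mathbf n')\le R(\mathbf n).\tag{1}$$
Under label shift, $t$ is one more coordinate of $\mathbf n$. Since coordinates may be zero, a monotone learner does at least as well with all sources as it does with any subset of them.

### 2.3 Novelty with respect to double-weighting and monotone learning methods

Inequality (40) of Segovia-Martín et al. (2025) compares minimax risks. These are upper bounds on the true risks when the uncertainty sets contain $\mathrm p_{\rm te}$, so the inequality does not imply (1).

Monotone learners for one source without shift are due to Pestov (2022) and Bousquet et al. (2022). Rejection sampling extends them to one source with $B=\operatorname{ess\,sup}\mathrm p_{\rm te}(x)/\mathrm p_1(x)<\infty$, at an effective sample size of $n/B$. The general case raises two further obstacles. First, with unbounded ratios, the gain of a rule need not have a bounded unbiased estimate. Second, those methods update the classifier along a single increasing sequence of sample sizes. Size vectors are only partially ordered, and incomparable vectors can cover different parts of $\mathcal X$.

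## 3 Monotone Double-Weighting Framework

This section presents the construction used for both types of shift. It proceeds by levels $j=1,2,\dots$ with accuracies $\epsilon_j=2^{-j}$.

### 3.1 Double-weighted validation

**Definition 3.1.** A *validation scheme* has a number $\kappa\in[0,1]$, an integer $L\ge2$, non-decreasing integers
$$r_j\ge32\log K+1600\,j\log L,\tag{2}$$
and sets $\mathcal J_j$ of at most $L^j$ size vectors. Each size vector dominates members of only finitely many $\mathcal J_j$.

For each $j$ and $\mathbf m\in\mathcal J_j$, the scheme specifies a testing weight $\alpha=\sum_b\alpha_b\le1$ with at most $L^j$ nonnegative pieces. For each rule $g$, it also specifies randomized statistics $T$ and $Z_b$ of a sample of size $\mathbf m$, and a variable $T^0$ of known law. With $\delta_j=2e^{-r_j/8}$, these satisfy:

- **(V1)** $|\theta(\alpha g)-\theta(g)|\le\epsilon_j$.
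- **(V2)** $\mathbb ET=\kappa\theta(\alpha g)$ and $\operatorname{Var}T\le3\epsilon_j^2/r_j$. Both $\mathbb P(|T-\mathbb ET|>\epsilon_j)$ and $\mathbb P(T^0>\epsilon_j)$ are at most $\delta_j$.
- **(V3)** $\mathrm{TV}(T,T^0)\le(r_j/\epsilon_j^2)\sum_b|\kappa\theta(\alpha_bg)|$.
- **(V4)** $|Z_b|\le1$ and $\mathbb EZ_b=\kappa\theta(\alpha_bg)/2$.

The learner does not need to know $\kappa$.

### 3.2 Monotone learning using double-weighting

A *proposal* is any procedure that returns a rule, together with a level and the size of the sample it uses. We allow at most $L^j$ proposals of level at most $j$. Set $N_j=L^{8j}$ and $\lambda_j=\epsilon_j/r_j$. Lists keep repeated entries, and each procedure uses an initial segment of the data it receives.

---

**Algorithm 1** Monotone double-weighting

**Input:** a sample of size $\mathbf n$, split into three parts of size $\mathbf k=\lfloor\mathbf n/3\rfloor$.

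1. Let $j$ be the largest level such that some $\mathbf m\in\mathcal J_j$ satisfies $\mathbf m\preceq\mathbf k$. If there is none, output the rule $0$.
2. Using the first part, form two lists for each $i=1,\dots,j$.
   - The *candidates* $\mathcal C_i$ are the outputs of the proposals with level at most $i$ and size $\preceq\mathbf k$, together with the rules $\pm p/K$ for $p\in\mathcal P_{i'}$, $i'\le i/2$.
   - The *probes* $\mathcal P_i$ are the rules $\alpha_bg$, where $g\in\mathcal C_i$ and $\alpha_b$ is a piece of the weight of some $\mathbf m\in\mathcal J_i$ with $\mathbf m\preceq\mathbf k$.
3. For each *pair* $e=(\mathbf m,g)\in\mathcal J_j\times\mathcal C_j$ with $\mathbf m\preceq\mathbf k$, compute its statistic $T_e$ on the second part. Draw an independent standard exponential $\omega_e$ and form the score
$$V_e=T_e-9\epsilon_j+\lambda_j\omega_e.$$
4. If the largest score $v$ exceeds $14\epsilon_j$, its pair *wins*. Compute the statistic $T'$ of that pair on the third part and set
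$$\hat g=\big(f_v(T')-\mathbb Ef_v(T^0)\big)\,\alpha g,\qquad f_v(z)=\frac{v-\lambda_j/2}{z}\,\mathbb 1\{z\ge v\}.$$
5. If no pair wins, select each probe $p\in\mathcal P_i$, $i\le j$, with probability $\epsilon_i^2/N_i$. Compute the statistic $Z$ of the selected probe on the third part and set $\hat g=Zp/K$. With the remaining probability, set $\hat g=0$.

**Output:** $c\,\hat g$, where $c=1-\epsilon_j+\epsilon_j\cdot(\text{number of pairs})/(4N_j)$.

---

**Matching the gain to the score.** The largest score can only grow when pairs are added, just as a minimax risk can only fall when constraints are added. Step 4 attenuates the winner so that its true gain nearly equals its score. The exponential perturbation pays for the remaining difference, because a new winner exceeds the previous one by at least $\lambda_j$ on average.

**Weak signals.** Validation fails with a small probability, which matters when all gains are smaller still. Step 5 secures a gain proportional to a sum of squared gains of probes. By (V3), the harm caused by failures is a tiny multiple of that same sum, and the growth of $c$ absorbs it.

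### 3.3 Generalization bounds

**Theorem 3.2.** *For every validation scheme and family of proposals, Algorithm 1 is monotone. If $\kappa>0$ and the algorithm reaches level $j$, then*
$$R(\mathbf n)\le\mathbb E\,R(g)+27\epsilon_j/\kappa$$
*for the output $g$ of every proposal with level at most $j$ and size $\preceq\lfloor\mathbf n/3\rfloor$.*

*Proof.* See Appendix B. ∎

## 4 Monotone Learning for Multi-Source Distribution Shifts

This section applies the framework to the two marginal shifts.

### 4.1 Multi-source covariate shift

For a size vector $\mathbf m$ and a threshold $a>0$, we use the weights
$$\beta(x)=\frac1{\max(\nu_{\mathbf m}(x),a)},\qquad\alpha(x)=\min\Big(1,\frac{\nu_{\mathbf m}(x)}a\Big),\tag{3}$$
and discard samples in $\mathcal X_0$. Off that set, they satisfy the double-weighting identity $\alpha\,\mathrm p_{\rm te}=\beta\sum_sm_s\mathrm p_s$. For equal sample sizes, they are a rescaled and pooled form of the weights (31) of Segovia-Martín et al. (2025).

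Let $\psi_r(\mathbf n)$ be the unique solution $\psi\in(0,1]$ of
$$\mathbb E_{\rm te}\min\Big(1,\frac r{\psi\,\nu_{\mathbf n}(x)}\Big)=\psi.\tag{4}$$
We always have $\psi_r(\mathbf n)\le\sqrt{r\,\mathbb E_{\rm te}[1/\nu_{\mathbf n}]}$. Without shift and for $|\mathbf n|\ge r$, the solution is $\sqrt{r/|\mathbf n|}$.

**Theorem 4.1.** *Fix any instance marginals, a class $\mathcal H$ of dimension $d$, and any learner $A$, with expected risk $R_A$. Let*
$$r=d+S\log(2S)\log(2+|\mathbf n|)+\log K.$$
*There is a learner with the following properties for every label conditional.*

1. *It is monotone.*
2. *For all $\mathbf n$, $\;R(\mathbf n)\le\inf_{g\in\mathcal H}R(g)+C\psi_r(\mathbf n)$.*
3. *$R(\mathbf n)\le R_A(\mathbf m)+C\psi_r(\mathbf n)$ for all $\mathbf m\preceq\mathbf n/3$ whose nonzero entries are powers of two not exceeding $2^{1/(C\psi_r(\mathbf n))}$.*
4. *$R(\mathbf n)$ tends to the Bayes risk along every sequence for which $\nu_{\mathbf n}\to\infty$ in $\mathrm p_{\rm te}$-probability.*

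*Proof.* See Appendix C. ∎

The next result shows that the rate is nearly optimal even among learners that are not monotone.

**Proposition 4.2.** *Consider binary labels and 0-1-loss, and let $\mathrm p_{\rm te}(x)$ be atomless. For all $d$ and $\mathbf n$, there is a class of VC dimension $d$ such that every learner has excess risk at least $\psi_d(\mathbf n)/12$ for some label conditional.*

*Proof.* See Appendix C. ∎

**The price of monotonicity.** By (4), $\psi_{2d}\le2\psi_d$. Hence monotonicity costs at most a constant factor in the worst-case rate once $d\ge S\log(2S)\log(2+|\mathbf n|)+\log K$.

**Other types of shifts.** Suppose that $\mathrm p_{\rm te}(x)$ and the joint ratios $\rho_s(x,y)$ are known. Retaining each sample with probability $\min_{y'}\rho_s(x,y')/\rho_s(x,y)$ produces covariate-shifted sources. Theorem 4.1 then applies with $\rho_s(x)=\min_y\rho_s(x,y)$.

### 4.2 Multi-source label shift

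Here the weights are unknown, and plug-in estimates of a gain are biased. However, Definition 3.1 only requires unbiasedness up to a common factor $\kappa$, and a determinant provides such an estimate.

Fix a positive definite kernel $k$ with $|k|\le1$. For independent $x_y\sim\mathrm p(x|y)$ and $x'_{y'}\sim\mathrm p(x|y')$, let
$$\Gamma_{yy'}=\mathbb E\,k(x_y,x'_{y'}),\qquad\kappa=\frac{\det\Gamma}{(K+1)^{(K+1)/2}}.$$
For a Gaussian kernel on a Euclidean space, $\kappa>0$ exactly when the conditionals $\mathrm p(x|y)$ are linearly independent. This is the usual identifiability condition. Let $\bar n$ be the minimum of $t$ and the $K$ label counts in the pooled training samples.

**Theorem 4.3.** *For every class $\mathcal H$ of dimension $d$, there is a learner that is monotone in $(n_1,\dots,n_S,t)$ under every multi-source label shift. If $\kappa>0$, then*
$$R(\mathbf n,t)\le\inf_{g\in\mathcal H}R(g)+\frac C\kappa\,\mathbb E\sqrt{\frac{d+K\log K\,\log(2+\bar n)}{1+\bar n}},$$
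*and the risk tends to the Bayes risk whenever $\bar n\to\infty$ in probability.*

*Proof.* See Appendix C. ∎

## 5 Necessity of Weights at Testing

This section describes what monotonicity forces on a learner under covariate shift. Labels are $\pm1$ and the loss is 0-1. A rule is represented by its mean prediction $f(x)\in[-1,1]$, so that $R(f)=(1-\mathbb E_{\rm te}f\eta)/2$ with $\eta(x)=\mathbb E[y|x]$. We only consider functions $\eta$ that vanish on $\mathcal X_0$.

Let $\bar f_{\mathbf n}(\eta)$ be the expected output of a learner, and let $\bar f_{\mathbf 0}$ be its expected output without samples. We call $\Delta(\eta)=\bar f_{\mathbf n}(\eta)-\bar f_{\mathbf 0}$ its *response*. The next two theorems only use the following consequence of (1):
$$R(\mathbf n)\le R(\mathbf 0)\quad\text{for every }\eta.\tag{5}$$

### 5.1 General learners

The response is a polynomial in the strength of the signal, $\Delta(\tau\eta)=\sum_{i}\tau^i\Delta_i(\eta)$. Its *leading order* is the least $i$ such that, for some bounded $\eta$, the function $\Delta_i(\eta)$ is not zero $\mathrm p_{\rm te}$-almost everywhere. If there is no such $i$, then $R(\mathbf n)=R(\mathbf 0)$ for every $\eta$.

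**Theorem 5.1.** *Suppose that a learner satisfies (5) and has leading order $i$. If $|\eta|\le1$ and $\mathbb E_{\rm te}\nu_{\mathbf n}|\eta|\le1$, then*
$$|\Delta_i(\eta)(x)|\le12\sqrt{\nu_{\mathbf n}(x)}\qquad\mathrm p_{\rm te}\text{-almost everywhere}.$$

**Corollary 5.2.** *Let $\mathrm p_1(x)=N(0,I)$ and $\mathrm p_{\rm te}(x)=N(0,\sigma^2I)$ with $\sigma>1$. Suppose that a monotone learner only outputs rules with $f(\tau x)=f(x)$ for all $\tau>0$. Then $R(n)=R(0)$ for all $n$ and $\eta$.*

*Proof.* See Appendix D for both results. ∎

The corollary covers linear classifiers through the origin and signs of bias-free ReLU networks, however their training samples are weighted. In contrast, for $\sigma^2<2$ we have $\mathbb E_{\rm te}[1/\rho_1]<\infty$. Theorem 4.1 then gives a monotone learner with excess risk $O(\sqrt{\log n/n})$ over the linear classifiers.

### 5.2 Effective sample size of reweighted learners

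Let $\mathcal H$ be a finite set of deterministic classifiers, two of which disagree with testing probability $q>0$. Partition $\mathcal X$ by the vector of their predictions. We call *cells* the parts that have positive testing probability and on which the classifiers do not all agree. Let $\underline\nu$ be the largest, over cells, of the essential infimum of $\nu_{\mathbf n}$ on the cell.

**Theorem 5.3.** *Suppose that a learner satisfies (5) and outputs convex combinations of $\mathcal H$ with coefficients that do not depend on the testing instance. Then, for some $\eta$,*
$$R(\mathbf n)-\min_{f\in\mathcal H}R(f)\ge\frac14\min\Big(q,\frac1{3\underline\nu}\Big).$$

*Proof.* See Appendix D. ∎

For one source and the two constant classifiers, $\underline\nu=n/B$. A monotone reweighted learner therefore needs $\Omega(B)$ samples to reach a small fixed excess risk. Now suppose that the ratio $\mathrm p_{\rm te}(x)/\mathrm p_1(x)$ exceeds $2$ only on a set of testing probability $1/B$. Then $\psi_r(n)\le\sqrt{3r/n}$, and double-weighting needs a number of samples that does not depend on $B$.

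This separation concerns exact monotonicity. If increases in the risk are tolerated, clipped reweighting attains the rate $\psi_d$.

### 5.3 Unknown marginals

**Theorem 5.4.** *Let $\mathrm p_1(x)$ be uniform on $[0,1]$ and let $0<\gamma\le1$. Consider a learner that receives $n$ training samples and $t$ testing instances, but not the testing marginal. Suppose that $R(n,t)\le R(0,t)$ for every $\eta$ and every testing density with values in $[1-\gamma,1+\gamma]$. Then, when there is no shift, $R(n,t)=R(0,t)$ for every $\eta$.*

*Proof.* See Appendix D. ∎

## 6 Conclusion

Negative transfer can be removed exactly under known covariate shift and under unknown label shift, for any number of sources. Under covariate shift, the guarantee costs little in rate, but it requires weights at testing and information about the marginals.

The constructions are existence results. Their constants are large, and the learner of Theorem 4.1 examines $|\mathbf n|^{O(S\log 2S)}$ pairs. It remains open whether its additive dependence on $S$ is necessary, and whether a practical algorithm can offer the same guarantee.

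## A Prior Work

### A.1 Covariate and label shift

**Reweighted approach.** Importance weighting for covariate shift was developed by Shimodaira (2000), and Cortes et al. (2010) give learning bounds for it. Dividing by the pooled density $\sum_sn_s\mathrm p_s$ is the balance heuristic of Veach and Guibas (1995). Under label shift, the weights are estimated by solving moment equations (Zhang et al., 2013; Lipton et al., 2018). Our determinant applies Cramer's rule to kernel moment equations. Kong (2020) uses unbiased estimates of determinants in peer prediction.

**Weights at testing.** Before double-weighting, Liu and Ziebart (2014) reduced the confidence of predictions in poorly covered regions. Laroche et al. (2019) revert to a baseline policy in such regions to obtain approximate safety with high probability. Mansour et al. (2008) show the value of instance-dependent combinations of sources.

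**Negative transfer.** Hanneke and Kpotufe (2022) and Hanneke and Xu (2026) prove limits on adapting to sources of unknown relevance. Chen and Mukherjee (2026) protect an estimator against doing worse than a target-only baseline in a varying-coefficient model. These works address different questions from (1). Theorem 5.4 adapts the idea of Ben-David and Urner (2012) of correlating the shift with the labels at a fine scale. Perturbations on sets that are rarely sampled, as in Theorems 5.1 and 5.3, go back to Bahadur and Savage (1956).

### A.2 Monotone learning

Devroye et al. (1996) asked whether a universally consistent rule can be monotone. Pestov (2022) constructed one. Bousquet et al. (2022) showed that any multiclass learner can be made monotone, with a constant-factor loss of samples and an additive cost $O(\sqrt{\log n/n})$. Mhammedi (2021) obtains monotonicity with high probability.

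We take two ideas from Bousquet et al.: using separate samples to train, select and correct, and shrinking toward a random guess by a decreasing amount. Exponential perturbation of scores is familiar from Kalai and Vempala (2005).

## B Proofs for Section 3

***Proof of Theorem 3.2.*** We realize the runs for all $\mathbf n$ on one probability space. Each of the three parts consists of initial segments of its own infinite sample sequences. Each proposal, and each pair of each level, has its own randomization, which is shared by all runs.

Throughout, we condition on the first part and on the randomization of the proposals. The lists $\mathcal C_i$ and $\mathcal P_i$ are then fixed. By induction on $i$, they only gain entries when $\mathbf n$ grows, and $\mathcal C_i\subset\mathcal C_{i+1}$. We omit the index $j$ when it is clear.

**Step 1: constants.** By induction,
$$|\mathcal C_j|\le L^j+2\sum_{i\le j/2}L^{8i}\le4L^{4j}\le L^{6j}.$$
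Hence there are at most $L^{7j}$ pairs and at most $N=L^{8j}$ probes at level $j$.

Let $\Lambda=2KN^2r/\epsilon^4$, which increases with the level. Using $r\le32e^{r/32}$, $\epsilon^{-1}\le L^j$ and (2), we get
$$64N^2\Lambda\sqrt\delta/\epsilon=128\sqrt2\,KN^4r\epsilon^{-5}e^{-r/16}\le2^{13}KL^{37j}e^{-r/32}\le1.$$
That is,
$$N\Lambda\sqrt\delta\le\epsilon/(64N).\tag{6}$$
In particular, $\delta\le1/K$ and $3\sqrt\delta\le\lambda/4$.

For $v>14\epsilon$, we have $0\le f_v\le1$ and $\mathbb Ef_v(T^0)\le\delta$. Thus the multiplier in step 4 of the algorithm lies in $[-1/K,1]$, and the output is a rule.

If $\kappa=0$, then (V3) and (V4) show that the multipliers in steps 4 and 5 have mean zero. The expected risk is then constant in $\mathbf n$. From now on $\kappa>0$, and we measure gains by $\vartheta=\kappa\theta$.

**Step 2: realized gains.** The expected gain of step 5 of the algorithm is
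$$F=\sum_{i\le j}\frac{\epsilon_i^2}{2KN_i}\sum_{p\in\mathcal P_i}\vartheta(p)^2,$$
which is nonnegative and non-decreasing in $\mathbf n$. For a pair $e=(\mathbf m,g)$, let $\mu_e=\vartheta(\alpha g)$. If $e$ wins with score $v$, the expected gain of step 4 is
$$W_e(v)=\mu_e\big(\mathbb Ef_v(T')-\mathbb Ef_v(T^0)\big).$$
This function does not depend on $\mathbf n$. Let $W=W_e(V_e)$ if $e$ wins, and $W=F$ if no pair wins. The expected gain of the output is $c\,\mathbb EW$.

We have $|\mu_e|\le\sum_b|\vartheta(\alpha_bg)|$. By (V3), both $|W_e(v)|$ and $r\mu_e^2/\epsilon^2$ are therefore at most
$$\frac r{\epsilon^2}\Big(\sum_b|\vartheta(\alpha_bg)|\Big)^2\le\frac{rN}{\epsilon^2}\sum_b\vartheta(\alpha_bg)^2\le\Lambda F.$$
Consequently,
$$|W|\le\Lambda F\ \text{ always},\qquad\text{and}\qquad\Lambda F\ge1\ \text{ if some }\mu_e\ge\epsilon.\tag{7}$$

We next show that
$$v-\lambda\le W_e(v)\le v\qquad\text{for }14\epsilon<v\le\mu_e-\epsilon.\tag{8}$$
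Let $u=v-\lambda/2$, $X=T'-\mu_e$, and $Y=\mu_ef_v(T')-u+uX/\mu_e$. If $|X|\le\epsilon$, then $T'\ge v$ and
$$Y=\frac{uX^2}{\mu_eT'}\in\Big[0,\frac{X^2}{14\epsilon}\Big].$$
Otherwise $|Y|\le1+|X|$. Since $\mathbb EX=0$, (V2) and the Cauchy–Schwarz inequality give
$$|W_e(v)-u|\le|\mathbb EY|+\delta\le\tfrac3{14}\lambda+3\sqrt\delta\le\lambda/2.$$
This proves (8).

**Step 3: the good event.** Let $G$ be the event that $|T_e-\mu_e|\le\epsilon$ and $\omega_e\le r$ for all pairs. Then $\mathbb P(G^c)\le2N\delta$. On $G$, (V1) gives, for every $e=(\mathbf m,g)$,
$$\vartheta(g)-11\epsilon\le V_e\le\mu_e-7\epsilon\le\vartheta(g)-6\epsilon.\tag{9}$$
Let $U=\max(14\epsilon,\max_eV_e)$ and $\vartheta^*=\max(0,\max_{g\in\mathcal C_j}\vartheta(g))$. By (9), $\vartheta^*\le U+11\epsilon$ on $G$.

For a probe $p$ of level $i\le j/2$, both $\pm p/K$ are candidates, so $\vartheta(p)^2/K\le\vartheta^*$. The levels $i>j/2$ contribute at most $\epsilon/3$ to $F$. Hence, on $G$,
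$$F\le\vartheta^*/6+\epsilon/3\le U-\epsilon.$$
Together with (8) and (9), this shows that on $G$
$$F\le W\le U,\qquad\text{and }W\ge U-\lambda\text{ if a pair wins}.\tag{10}$$
By (6), (7) and (10),
$$\mathbb EW\ge(1-2N\delta)F-2N\delta\Lambda F\ge F/2.\tag{11}$$

**Step 4: risk bound.** On $G$, if a pair wins then $W\ge\vartheta^*-12\epsilon$. If none wins, then $W\ge0\ge\vartheta^*-25\epsilon$. Off $G$, we have $W\ge-1\ge\vartheta^*-2$. Since $4N\delta\le\epsilon$, $|W|\le1$ and $1-\epsilon\le c\le1$, we obtain
$$c\,\mathbb EW\ge\vartheta^*-27\epsilon.$$
Dividing by $\kappa$ and removing the conditioning proves the risk bound.

**Step 5: comparison of two runs.** Let $\mathbf n\preceq\mathbf n'$, and mark with primes the quantities of the second run. We show that $c'\,\mathbb EW'\ge c\,\mathbb EW$.

If the first run reaches no level, its gain is zero and (11) suffices. If the two runs have the same level and the same pairs, then $c'=c$ and $W'\ge W$. In the two remaining cases, we claim that
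$$\mathbb E[W'-W]\ge-\frac{\epsilon}{8N}F'.\tag{12}$$

*Same level, with new pairs.* Here $G'\subset G$. Let
$$D=(U'-U-\lambda)\,\mathbb 1\{U'>U\}.$$
Ties between scores have probability zero. If $U'=U$, either the same pair wins in both runs or no pair wins in either, so $W'\ge W$. If $U'>U$, a new pair wins. By (10), it follows that $W'-W\ge D$ on $G'$.

For a new pair $e$, let $\tau_e\ge U$ be the maximum of $14\epsilon$ and all other scores of the second run. Then
$$D\ge\sum_{e\text{ new}}(V_e-\tau_e-\lambda)\,\mathbb 1\{V_e>\tau_e\}.$$
Condition on everything except $\omega_e$. By the memoryless property, $V_e-\tau_e$ has mean at least $\lambda$ given that it is positive. Thus $\mathbb ED\ge0$.

If all $\mu_e<\epsilon$, then (9) shows that $D=0$ on $G'$. Otherwise $\Lambda F'\ge1$ by (7). In that case we use
$$\mathbb ED_+^2\le\sum_e\mathbb E(|T_e|+\lambda\omega_e)^2\le4N$$
to obtain
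$$\mathbb E[D\mathbb 1_{G'}]\ge-\mathbb E[D_+\mathbb 1_{G'^c}]\ge-\sqrt{8N^2\delta}\ge-3N\sqrt\delta\,\Lambda F'.$$
Off $G'$, (7) gives $W'-W\ge-2\Lambda F'$. Altogether $\mathbb E[W'-W]\ge-7N\Lambda\sqrt\delta\,F'$, and (6) gives (12).

*Higher level.* Here $\epsilon'\le\epsilon/2$. Consider first the event $G\cap G'$. If no pair wins the first run, then $W=F\le F'\le W'$. If $(\mathbf m,g)$ wins it, then $W\le U\le\vartheta(g)-6\epsilon$. The rule $g$ is still a candidate in the second run, so
$$U'\ge\vartheta(g)-11\epsilon'\ge U+\epsilon'.$$
Hence a pair wins the second run, and $W'\ge U'-\lambda'\ge W$.

On $G'\setminus G$, we have $W'\ge0$, so $W'-W\ge-\Lambda F'$. Off $G'$, we have $W'-W\ge-2\Lambda'F'$. Thus
$$\mathbb E[W'-W]\ge-(2N\delta\Lambda+4N'\delta'\Lambda')F'.$$
Applying (6) at both levels gives (12).

**Step 6: conclusion.** In both cases $c'-c\ge\epsilon/(4N)$. In the first case there is at least one more pair. In the second, $c\le1-3\epsilon/4$ and $c'\ge1-\epsilon/2$. By (11) and (12),
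$$c'\,\mathbb EW'-c\,\mathbb EW=(c'-c)\,\mathbb EW'+c\,\mathbb E[W'-W]\ge\frac\epsilon{4N}\cdot\frac{F'}2-\frac\epsilon{8N}F'=0.$$
Removing the conditioning proves monotonicity. ∎

## C Proofs for Section 4

We use two standard facts.

First, let $\ell$ range over $[0,1]$-valued functions of pseudo-dimension at most $d$, let the $z_i$ be independent, and let the $w_i$ be bounded functions. Then
$$\mathbb E\sup_\ell\Big|\sum_i\big(w_i(z_i)\ell(z_i)-\mathbb E\,w_i(z_i)\ell(z_i)\big)\Big|\le C\Big(d\sum_i\mathbb E\,w_i(z_i)^2\Big)^{1/2}.\tag{13}$$
This follows from symmetrization and Dudley's entropy bound (van der Vaart and Wellner, 1996). The covering bound of Haussler (1995) is applied to the measure with masses proportional to $w_i(z_i)^2$.

Second, there is a fixed sequence of rules $g^{(1)},g^{(2)},\dots$ whose risks have infimum equal to the Bayes risk under every distribution. It suffices to list the simple functions over a countable generating algebra with values in a countable dense subset of $\mathcal G$.

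***Proof of Theorem 4.1.*** Take $L=(102S)^S$, $\kappa=1$, and
$$r_j=d+\lceil32\log K+1600j\log L\rceil.$$
At level $j$, write $\epsilon=\epsilon_j$, $a=r_j/\epsilon$, and
$$\Psi_j(\mathbf m)=\mathbb E_{\rm te}\min(1,a/\nu_{\mathbf m}).$$

**Step 1: size vectors.** Let $\chi(z)=\int_0^za/\max(v,a)^2\,dv\in[0,2]$. The derivative of $\chi$ is non-increasing, and it bounds the absolute derivative of $z\mapsto\min(1,a/z)$. Changing one coordinate at a time gives, for $\mathbf m\preceq\mathbf k$,
$$\Psi_j(\mathbf m)-\Psi_j(\mathbf k)\le\sum_s\big(\phi_s(k_s)-\phi_s(m_s)\big),\qquad\phi_s(k)=\mathbb E_{\rm te}\chi(k\rho_s).$$
For each $s$ and each value taken by $\lfloor4S\phi_s(k)/\epsilon\rfloor$, keep the least integer $k\ge0$ that attains it. The product of these sets is a grid with at most $(1+8S/\epsilon)^S\le(17S)^{Sj}$ points. Every $\mathbf k$ dominates a grid point $\mathbf m$ with $\Psi_j(\mathbf m)\le\Psi_j(\mathbf k)+\epsilon/4$.

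Let $\mathcal J_j$ consist of the grid points with $\Psi_j(\mathbf m)\le\epsilon$. For such points $\nu_{\mathbf m}\ge a$ with probability at least $1/2$, so $|\mathbf m|\ge\mathbb E_{\rm te}\nu_{\mathbf m}\ge2^{j-1}$. Each vector therefore dominates members of only finitely many $\mathcal J_j$.

The function $\min(1,a/z)$ is $1/a$-Lipschitz and $\mathbb E_{\rm te}\rho_s\le1$. Hence
$$\Psi_j(\lfloor\mathbf n/3\rfloor)\le3\Psi_j(\mathbf n)+S/a\le3\Psi_j(\mathbf n)+\epsilon/4.$$
It follows that
$$\Psi_j(\mathbf n)\le\epsilon_j/6\quad\Longrightarrow\quad\text{some }\mathbf m\in\mathcal J_j\text{ satisfies }\mathbf m\preceq\lfloor\mathbf n/3\rfloor.\tag{14}$$

**Step 2: statistics.** For $\mathbf m\in\mathcal J_j$, take the weights (3). Then $\mathbb E_{\rm te}(1-\alpha)\le\Psi_j(\mathbf m)\le\epsilon$, which gives (V1). Also $\mathbb E_{\rm te}\beta=\Psi_j(\mathbf m)/a\le\epsilon/a$.

Round $\beta(x)$ up to the nearest value $\bar\beta(x)$ in $\{2^{-i}/a:0\le i\le j\}$, so that $\bar\beta\le2\beta+\epsilon/a$. The $S(j+1)$ pieces of $\alpha$ are
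$$\alpha_b=m_s\rho_s\beta\,\mathbb 1\{\bar\beta=2^{-i}/a\},\qquad b=(s,i).$$
Retain each sample outside $\mathcal X_0$ with probability $\beta(x)/\bar\beta(x)$. For each retained sample, draw a sign $\sigma=\pm1$ with mean $g(x,y)$. Let $T$ be the sum of $\bar\beta(x)\sigma$ over the retained samples. Define $T^0$ in the same way with fair signs, so that its law depends only on the known marginals.

We have $\mathbb ET=\theta(\alpha g)$ and $\mathbb ET^0=0$. Both variances are at most
$$\mathbb E_{\rm te}\alpha\bar\beta\le3\epsilon/a=3\epsilon^2/r_j.$$
The summands are independent and bounded by $\epsilon/r_j$. By Bernstein's inequality, both deviation probabilities are at most $2e^{-3r_j/22}\le\delta_j$. This proves (V2).

Say that a retained sample has type $b=(s,i)$ if it comes from source $s$ and $\bar\beta(x)=2^{-i}/a$. Let $M_b=\mathbb E_{\rm te}\alpha_b$. For pieces with $M_b=0$, the type almost surely does not occur, and we set $Z_b=0$. For the others, the expected number of samples of type $b$ is $2^iaM_b$.

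Given which samples are retained and their types, the signs are independent, and those of type $b$ have mean $\theta(\alpha_bg)/M_b$. Coupling them with fair signs gives
$$\mathrm{TV}(T,T^0)\le\sum_b2^iaM_b\cdot\frac{|\theta(\alpha_bg)|}{2M_b}\le\frac{r_j}{\epsilon^2}\sum_b|\theta(\alpha_bg)|,$$
which is (V3).

Type $b$ occurs with a known probability $\pi_b\ge1-e^{-2^iaM_b}\ge M_b/2$. Let $Z_b$ be $M_b/(2\pi_b)$ times the first sign of type $b$, or zero if there is none. This satisfies (V4).

**Step 3: proposals.** The proposals of level $j$ are:

- for each $\mathbf m\in\mathcal J_j$, an $\epsilon$-approximate minimizer over $\mathcal H$ of the $\beta$-weighted sum of training losses;
- the learner $A$, at each size vector with entries in $\{0,1,2,4,\dots,2^{2^j}\}$;
- the rule $g^{(j)}$, with size $\mathbf 0$.

There are at most $6(17S)^{Sj}\le L^j$ proposals of level at most $j$.

For the first kind, the expected weighted sum of losses of any rule is within $\epsilon$ of its risk. The expected sum of squared weights is $\mathbb E_{\rm te}\alpha\beta\le\epsilon^2/d$. By (13), each such proposal has expected risk at most $\inf_{\mathcal H}R+C\epsilon$.

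**Step 4: conclusion.** Part 1 follows from Theorem 3.2. For part 4, we have $\Psi_j(\mathbf n)\to0$ for every $j$. By (14) the level tends to infinity, and Theorem 3.2 eventually applies to each $g^{(i)}$.

For parts 2 and 3, assume $|\mathbf n|\ge1$, since $\psi_r(\mathbf 0)=1$, and let $\psi=\psi_r(\mathbf n)$. By Markov's inequality, $\nu_{\mathbf n}\le2|\mathbf n|$ with probability at least $1/2$. Hence (4) gives $\psi\ge1/(2\sqrt{|\mathbf n|})$.

Choose a universal $C_0\ge6$ such that $r_j\le C_0r$ whenever $2^j\le\sqrt{|\mathbf n|}$. Let $j$ be the largest integer with $2^{-j}\ge C_0\psi$. If $j<1$, both claims are trivial. Otherwise $2^j\le\sqrt{|\mathbf n|}$, so $r_j/\epsilon_j\le r/\psi$ and
$$\Psi_j(\mathbf n)\le\psi\le\epsilon_j/6.$$
By (14), the algorithm reaches level at least $j$, and a weighted minimizer of level $j$ is available. Since $\epsilon_j<2C_0\psi$, Theorem 3.2 gives parts 2 and 3. ∎

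***Proof of Proposition 4.2.*** We use Assouad's argument, with the notation of Section 5. Let $\psi=\psi_d(\mathbf n)$ and $u=\min(1,d/(\psi\nu_{\mathbf n}))$, so that $\mathbb E_{\rm te}u=\psi$. Partition $\mathcal X$ into sets $A_1,\dots,A_d$ with $\mathbb E_{\rm te}u\mathbb 1_{A_i}=\psi/d$. Let $\mathcal H$ consist of the classifiers that are constant on each set.

For $\sigma\in\{\pm1\}^d$, let $\eta=\sigma_iu/4$ on $A_i\setminus\mathcal X_0$. For $|z|\le1/4$, the KL divergence between signs with means $z$ and $-z$ is at most $3z^2$. Two sample laws that differ only in $\sigma_i$ therefore have KL divergence at most
$$\tfrac3{16}\,\mathbb E_{\rm te}\nu_{\mathbf n}u^2\mathbb 1_{A_i}\le\tfrac3{16}.$$
By Pinsker's inequality, their TV distance is at most $1/3$.

For uniform $\sigma$, any output $\hat f$ thus satisfies $\mathbb E\,\sigma_i\hat f(x)\le1/3$ for all $x$. Its excess risk is $\frac18\sum_i\mathbb E_{\rm te}u\mathbb 1_{A_i}(1-\sigma_i\hat f)$, which has mean at least $\psi/12$. ∎

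***Proof of Theorem 4.3.*** Pool the sources and sort their instances by label. Given all labels, the data form $K+1$ independent i.i.d. sequences, one from each $\mathrm p(x|y)$ and one from $\mathrm p_{\rm te}(x)$. Their lengths can only grow with $(\mathbf n,t)$. It therefore suffices to apply Theorem 3.2 to these $K+1$ sequences.

Take two instances $x_y,x_y'$ of each class and one testing instance $x$. Form the $(K+1)\times(K+1)$ matrix
$$M=\begin{pmatrix}\big(k(x_y,x'_{y'})\big)_{y,y'}&\big(k(x_y,x)\big)_y\\[2pt]\big(g(x'_{y'},y')\big)_{y'}&0\end{pmatrix}.$$
Each term of its determinant is a product of independent entries, so $\mathbb E\det M=\det\mathbb EM$.

Let $q$ be the testing label distribution and let $v_y=\mathbb E\,g(x_y,y)$, so that $\theta(g)=v^{\rm T}q$. The last column of $\mathbb EM$ is $(\Gamma q,0)$. Subtracting the $q$-combination of the other columns turns it into $(0,-\theta(g))$. Hence
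$$\mathbb E\det M=-\theta(g)\det\Gamma.$$
By Hadamard's inequality, $|\det M|\le(K+1)^{(K+1)/2}$. We can thus draw a sign with conditional mean $-\det M/(K+1)^{(K+1)/2}$. Its unconditional mean is $\kappa\theta(g)$. Also $\kappa\in[0,1]$, because $\Gamma$ is a Gram matrix with diagonal at most $1$.

Take $L=(12K)^K$, $r_j=d+\lceil32\log K+1600j\log L\rceil$, and $m_j=r_j4^j$. Let $\mathcal J_j$ contain only the vector with all entries equal to $2m_j$, and let $\alpha=1$ have a single piece. Let $T$ be the average of $m_j$ independent signs built as above, $T^0$ the average of $m_j$ fair signs, and $Z$ half of one sign. Conditions (V1) and (V4) are immediate. Hoeffding's inequality gives (V2), and coupling the signs gives (V3).

The proposals of level $j$ are $g^{(j)}$ and one further rule for each vector $\tilde q\succeq0$ with entries that are multiples of $\epsilon_j/K$ and sum at most $1$. That rule is an $\epsilon_j$-approximate minimizer over $\mathcal H$ of the $\tilde q$-weighted class averages of the loss, using $m_j$ instances per class. There are at most $4(3K)^{Kj}\le L^j$ proposals of level at most $j$. Some $\tilde q$ satisfies $\|\tilde q-q\|_1\le\epsilon_j$, and by (13) its rule has expected risk at most $\inf_{\mathcal H}R+C\epsilon_j$.

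The level reached is the largest $j$ with $6r_j4^j\le\bar n$. For this $j$,
$$\epsilon_j^2\le\frac{24\,r_{j+1}}{\bar n}\le C\,\frac{d+K\log K\log(2+\bar n)}{1+\bar n}.$$
If there is no such $j$, the conditional risk bound is trivial. Theorem 3.2 and averaging over the labels give monotonicity and the risk bound. Consistency follows from the proposals $g^{(j)}$. ∎

## D Proofs for Section 5

Let $\mathbb E^0$ denote expectation when the training labels are fair signs, and let $\hat f$ be the output of the learner. Then
$$\bar f_{\mathbf n}(\eta)(x)=\mathbb E^0\Big[\hat f(x)\prod_l\big(1+y_l\eta(x_l)\big)\Big],\tag{15}$$
where $l$ ranges over all training samples. This formula defines $\Delta(\eta)$ for every bounded $\eta$ and shows that $\Delta(\tau\eta)$ is a polynomial in $\tau$. Write
$$\|\eta\|=\sum_l\mathbb E|\eta(x_l)|=\mathbb E_{\rm te}\nu_{\mathbf n}|\eta|.$$
Condition (5) states that $\mathbb E_{\rm te}\Delta(\eta)\eta\ge0$ whenever $|\eta|\le1$.

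***Proof of Theorem 5.1.*** Applying (5) to $\tau\eta$ and letting $\tau\downarrow0$ gives
$$\mathbb E_{\rm te}\Delta_i(\eta)\eta\ge0\qquad\text{for every bounded }\eta.\tag{16}$$
Fix $\eta$ as in the statement. Expanding the product in (15) shows that $|\Delta_i(\eta)|\le2$. For bounded $\zeta$ with $\|\zeta\|\le1$, it also shows that
$$|\Delta_i(\eta+\zeta)-\Delta_i(\eta)|\le e^{\|\eta\|}\big(e^{\|\zeta\|}-1\big)\le5\|\zeta\|.$$

Suppose that $|\Delta_i(\eta)|\ge u$ and $\nu_{\mathbf n}\le v$ on a set $E$ of positive testing probability, where $0<u\le2$ and $v>0$. Take
$$\zeta=-\frac u{10v}\cdot\frac{\operatorname{sign}(\Delta_i(\eta))\,\mathbb 1_E}{\mathrm p_{\rm te}(E)}.$$
Then $\|\zeta\|\le u/10$. Hence $|\Delta_i(\eta+\zeta)|\le7$ everywhere. On $E$, this function has the sign of $\Delta_i(\eta)$ and absolute value at least $u/2$. Applying (16) to $\eta+\zeta$ gives
$$0\le7-\frac{u^2}{20v},$$
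so $u\le12\sqrt v$. Ranging over rational $u$ and $v$ proves the theorem. ∎

***Proof of Corollary 5.2.*** Suppose that a leading order $i$ exists. By (15), each $\Delta_i(\eta)$ is constant on rays from the origin. After rescaling $\eta$, Theorem 5.1 bounds it almost everywhere by $12\sqrt{n\rho_1(x)}$, which tends to zero as $|x|\to\infty$. By Fubini's theorem in polar coordinates, $\Delta_i(\eta)=0$ almost everywhere for every bounded $\eta$. This contradicts the definition of $i$. ∎

***Proof of Theorem 5.3.*** The response takes a constant value $\Delta_A(\eta)$ on each cell $A$ and vanishes almost everywhere outside the cells. With $\mu_A(\eta)=\mathbb E_{\rm te}\eta\mathbb 1_A$, condition (5) becomes
$$\sum_A\Delta_A(\eta)\mu_A(\eta)\ge0.$$

Suppose that $\sup|\eta|<1$ and all $\mu_A(\eta)=0$. Then $\tau\Delta_A(\eta+\tau\mathbb 1_A)\ge0$ for small $\tau$ of either sign, so $\Delta_A(\eta)=0$. Since $\Delta_A(\tau\eta)$ is a polynomial in $\tau$, the same conclusion holds for *every* bounded $\eta$ with all $\mu_A(\eta)=0$.

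Now let $|\eta|\le1$ and $\gamma>0$. In each cell choose a set $E_A$ of positive testing probability on which $\nu_{\mathbf n}\le\underline\nu+\gamma$. Set
$$\zeta=-\sum_A\mu_A(\eta)\frac{\mathbb 1_{E_A}}{\mathrm p_{\rm te}(E_A)}.$$
Then $\Delta_A(\eta+\zeta)=0$ for all $A$, and $\|\zeta\|\le(\underline\nu+\gamma)\mathbb E_{\rm te}|\eta|$.

The factors $1+y_l\eta(x_l)$ in (15) are independent, nonnegative and of mean one. Expanding in $\zeta$ therefore gives $|\Delta_A(\eta+\zeta)-\Delta_A(\eta)|\le e^{\|\zeta\|}-1$. Letting $\gamma\to0$, we obtain
$$|\Delta_A(\eta)|\le\exp\big(\underline\nu\,\mathbb E_{\rm te}|\eta|\big)-1.$$

Take $f,f'\in\mathcal H$ that disagree with probability $q$. Let $z=\min(q,1/(3\underline\nu))$ and $\eta=\pm z(f-f')/(2q)$, with the sign chosen so that $\mathbb E_{\rm te}\bar f_{\mathbf 0}\eta\le0$. Then $\mathbb E_{\rm te}|\eta|=z$, and one of $\mathbb E_{\rm te}f\eta$ and $\mathbb E_{\rm te}f'\eta$ equals $z$. For the learner,
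$$\mathbb E_{\rm te}\bar f_{\mathbf n}(\eta)\eta\le z(e^{1/3}-1)\le z/2.$$
Its excess risk is therefore at least $z/4$. ∎

***Proof of Theorem 5.4.*** Let $\Delta(w,\eta)$ be the difference between the expected outputs at sizes $(n,t)$ and $(0,t)$, when the testing density is $w$. By assumption, $\int\Delta(w,\eta)\,w\eta\ge0$.

Fix $\eta$ with $|\eta|\le\gamma/4$ and let $u=-\frac12\operatorname{sign}\Delta(1,\eta)$. Let $\chi_k$ be the $k$-th Rademacher function on $[0,1]$, and set
$$w_k=1+\gamma\chi_k,\qquad\eta_k=\eta+u\chi_k.$$
Relative to uniform instances and fair labels, the data have density
$$\prod_{l\le n}\big(1+y_l\eta_k(x_l)\big)\prod_{l\le t}w_k(x'_l).$$
Expand this product. In any term that contains $\chi_k$, integrate first over one instance at which $\chi_k$ is evaluated. The inner integral tends to zero, because $\int h\chi_k\to0$ for every bounded $h$. By dominated convergence, $\Delta(w_k,\eta_k)\to\Delta(1,\eta)$ pointwise and boundedly.

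Since $w_k\eta_k=\eta+\gamma u+(u+\gamma\eta)\chi_k$, passing to the limit gives
$$0\le\int\Delta(1,\eta)(\eta+\gamma u)\le-\frac\gamma4\int|\Delta(1,\eta)|.$$
Thus $\Delta(1,\eta)=0$ almost everywhere whenever $|\eta|\le\gamma/4$. For general $\eta$, the polynomial $\tau\mapsto\int\Delta(1,\tau\eta)\,\eta$ vanishes near zero, so it also vanishes at $\tau=1$. ∎
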